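# Differentially Private (t, n)-Incidence Counting on the Forehead

Claude

*Autonomous unpublished manuscript*

## Abstract

The $(t,n)$-incidence count of $n$ bit vectors of length $m$ is the number of positions at which exactly $t$ of them are set. If each vector is held by a different party and all communication is public, $\epsilon$-differential privacy forces an additive error of $\Omega(\sqrt m/\log m)$ for fixed $\epsilon$. We ask whether this remains true in the *number-on-forehead* model, where each player sees every vector but one and the transcript must be differentially private.

It does not. Let $\epsilon\le1$ and $n\ge400\,\epsilon^{-2}\ln(2m)$. We give a two-round $(\epsilon,\delta)$-private protocol that estimates all incidence counts at once, each with root mean square error $O(\epsilon^{-1}\ln(2/\epsilon)\sqrt{\ln(2/\delta)})$. This is independent of $m$ and $n$. With $\delta=0$ we obtain error $O(\epsilon^{-3}\sqrt{\ln(2m)})$.

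With as many players, the sum over positions of *any* bounded function of the $n$ bits can be estimated with error $O(\epsilon^{-2}\sqrt{\ln(2/\delta)})$. The factor $\epsilon^{-2}$ is necessary. For $\epsilon\le1/32$ and $\delta\le\epsilon^5/n$, the alternating sum of the incidence counts requires error $\Omega(\min\{m,\epsilon^{-2}\})$, for any number of players and rounds. We also show that three non-interactive players with $\delta=0$ still incur error $\Omega(\sqrt m)$ for fixed $\epsilon$.

## 1 Introduction

Let $X$ be an $n\times m$ bit matrix, with $n\ge2$, whose rows are indicator vectors. Write $X^j$ for its $j$th column and $|x|$ for the number of ones in $x$. The *incidence vector* $\boldsymbol\Phi$ has components
$$\Phi_t=|\{j:|X^j|=t\}|,\qquad t\in\{0,\dots,n\}.$$
It is an example of a *column statistic* $\sum_jf(X^j)$. Another is the alternating sum
$$Z=\sum_t(-1)^t\Phi_t=\sum_j(-1)^{|X^j|}.$$

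Alaggan, Cunche and Minier [3] estimate $\boldsymbol\Phi$ after every bit has been flipped with probability $(1-\eta)/2$. Up to logarithmic factors, their upper bound is $\sqrt m\,\eta^{-n}$ and their lower bound is $\sqrt m$. They remark in passing that their model is number-in-hand, as opposed to number-on-forehead. We take up the question behind this remark: *how accurately can $\boldsymbol\Phi$ be estimated privately if player $i$ sees every row except row $i$?*

There is a reason for hope that is particular to this statistic. Without privacy, about $\log_2m$ players on the forehead can compute $\boldsymbol\Phi$ exactly with polylogarithmic communication [4].

There is also an obstacle. The natural approach, going back to Grolmusz [12], is to write
$$f(x)=\sum_ih_i(x),\qquad h_i\text{ independent of }x_i, \tag{1}$$
for all $x$ outside an exceptional set that the columns avoid. Player $i$ then announces $\sum_jh_i(X^j)$. Each $h_i$ is orthogonal to the parity function, whereas the indicator of $|x|=\lfloor n/2\rfloor$ has correlation of order $n^{-1/2}$ with it. This whole discrepancy must sit on the exceptional set. If that set is chosen without looking at the data, it needs density $O(1/m)$ to be avoided. The $h_i$, and the noise needed to hide one bit, then have size $m/\mathrm{poly}(n)$.

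Our main observation is that bit flipping removes this obstacle. The flipped copy of a column identifies a region, covering at least half of the cube, that the column almost certainly avoids. With an exceptional set this large, (1) has a solution in which the $h_i$ are small.

### 1.1 Summary of Our Results

By the *error* of an estimate we mean its root mean square additive error on the worst input. For a vector we take the worst component. All implied constants in our theorems are absolute.

**Upper Bounds.** Let $0<\epsilon\le1$, $0<\delta<1$ and $n\ge400\,\epsilon^{-2}\ln(2m)$. Two rounds achieve the following.

| Statistic | Privacy | Error | Theorem |
|---|---|---|---|
| $\boldsymbol\Phi$ | $(\epsilon,\delta)$ | $O(\epsilon^{-1}\ln(2/\epsilon)\sqrt{\ln(2/\delta)})$ | 4.4 |
| any $f$ with $\lVert f(x)\rVert_2\le1$ | $(\epsilon,\delta)$ | $O(\epsilon^{-2}\sqrt{\ln(2/\delta)})$ | 4.3 |
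| any $f$ with $\lVert f(x)\rVert_1\le1$, including $\boldsymbol\Phi$ | $(\epsilon,0)$ | $O(\epsilon^{-3}\sqrt{\ln(2m)})$ | 4.3 |

A trusted curator who adds Laplace noise to $\boldsymbol\Phi$ has error $\Theta(1/\epsilon)$, so the first row loses only logarithmic factors in the privacy parameters. Theorem 4.5 covers every $n\ge2$. In it, the coefficient of $\sqrt m$ *decreases* exponentially with $n$.

**Lower Bounds.** Theorem 5.4 shows that $Z$ requires error $\Omega(\min\{m,\epsilon^{-2}\})$ when $\epsilon\le1/32$ and $\delta\le\epsilon^5/n$, with no restriction on players or rounds. In this range, and for $m\ge\epsilon^{-2}$, the second row is optimal up to the factor $\sqrt{\ln(2/\delta)}$. Theorem 5.5 shows that with three non-interactive players and $\delta=0$, every $\Phi_t$ requires error at least $e^{-\epsilon/2}\sqrt m/8$.

Section 2 defines the model and Section 3 reviews related work. The upper bounds are in Section 4, the lower bounds in Section 5, and the remaining questions in Section 6.

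## 2 Background

### 2.1 Differential Privacy

As in [3], two inputs are *neighbors* if they differ in one entry.

**Definition 2.1** ([9]). A randomized map $\mathcal F$ is $(\epsilon,\delta)$*-private* if
$$\Pr[\mathcal F(X)\in E]\le e^\epsilon\Pr[\mathcal F(X')\in E]+\delta$$
for all neighbors $X,X'$ and all events $E$.

The $\ell_p$-*sensitivity* of a vector-valued function is its largest change in $\ell_p$ norm between neighbors.

**Fact 2.2** ([9, Chapter 3 and Appendices A and B]). *Let $0<\epsilon\le1$ and $0<\delta<1$, and put $\lambda=3\epsilon^{-1}\sqrt{\ln(2/\delta)}$.*

1. *A function of $\ell_1$-sensitivity at most $\Delta$ becomes $(\epsilon/2,0)$-private if independent Laplace noise of scale $2\Delta/\epsilon$ is added to each component.*
2. *A function of $\ell_2$-sensitivity at most $\Delta$ becomes $(\epsilon/2,\delta)$-private if independent Gaussian noise of standard deviation $\lambda\Delta$ is added to each component.*
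3. *Privacy parameters add under adaptive composition.*

### 2.2 Protocols on the Forehead

There are $n$ players, and player $i$ sees all of $X$ except row $i$ [5]. They write a bounded number of messages on a public board. The board determines who speaks next. The distribution of the next message depends only on the board and on what the speaker sees. Players have independent private coins, and any shared coins are written on the board. There are no private channels or computational assumptions. The estimate is a function of the final board, called the *transcript*.

A protocol is $(\epsilon,\delta)$-private if its transcript is. This protects every entry from an observer. It also protects the entries of row $i$ from player $i$. For $n=2$ this is the two-party model of [18].

In a *round*, players speak simultaneously. A protocol is *non-interactive* if it has one round, possibly preceded by shared coins.

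## 3 Related Work

McGregor et al. [18] proved that two parties estimating an inner product or a Hamming distance incur error $\Omega(\sqrt m/\log m)$, for fixed $\epsilon$ and $\delta=o(1/m)$. Fixing $n-2$ rows to constants turns any $\Phi_t$ into such a problem. So for worst-case inputs the bound applies to number-in-hand protocols for every $n$ and $t$, with any amount of interaction. For bit flipping itself, the deterioration as $n$ grows is quantified by work on population recovery [7, 19].

Other ways around the square root use additional resources. Secure computation can emulate a curator [8]. For two parties, beating the bound under computational privacy implies key agreement [13]. Quantum communication is considered in [2]. We know of no earlier study of private incidence counting on the forehead. There, simulating a two-party protocol gives error of order $\sqrt m$ for fixed $\epsilon$.

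The closest work to ours is not about privacy. Grolmusz [12] introduced the use of a column pattern that is missing from the input. Babai, Gál, Kimmel and Lokam [4] recover $\boldsymbol\Phi$ from the incidence vectors of the players' views, using the uniqueness of a nonnegative integer solution. These protocols were extended in [1, 6, 14]. They use exact counts or finite-field arithmetic and do not control sensitivity. Lemma 4.1 is a stable form of Grolmusz's idea.

We borrow several other ingredients. A round of bit flipping followed by messages that combine flipped and true data appears in [15, 17]. Shaping Gaussian noise in the Fourier domain follows [11]. Theorem 5.4 uses Enflo's inequality [10] and Hellinger-distance accounting of a kind familiar in communication complexity (see, for example, [16]). Theorem 5.5 is a discrete Cramér–Rao argument.

## 4 Upper Bounds

Throughout this section, $0<\epsilon\le1$, $0<\delta<1$, and
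$$\eta=\tanh(\epsilon/4)\in[\epsilon/5,\epsilon/4],\qquad k_0=\lceil16\eta^{-2}\ln(2m)\rceil .$$
Flipping bits independently with probability $(1-\eta)/2$ is $(\epsilon/2,0)$-private. The condition $n\ge400\,\epsilon^{-2}\ln(2m)$ implies $n\ge k_0$.

Fix $1\le k\le n$ and $y\in\{0,1\}^k$. For $x\in\{0,1\}^n$, let $a(x)$ be the number of $i\le k$ with $x_i=y_i$. Call $x$ *typical for $y$* if $a(x)\ge(2+\eta)k/4$. If $y$ is obtained by flipping the first $k$ bits of $x$ as above, Hoeffding's inequality gives
$$\Pr[x\text{ is not typical for }y]\le q:=e^{-\eta^2k/8}. \tag{2}$$

We begin with two ways of solving (1).

**Lemma 4.1.** *Let $f$ map $\{0,1\}^n$ into the unit ball of a normed space, and let $y\in\{0,1\}^k$. There are functions $h_1(\cdot\,;y),\dots,h_k(\cdot\,;y)$, depending linearly on $f$, such that:*

1. *$h_i(x;y)$ does not depend on $x_i$;*
2. *$\|h_i(x;y)\|\le2/(\eta k)$ for all $x$;*
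3. *$\sum_ih_i(x;y)=f(x)$ whenever $x$ is typical for $y$.*

*Proof.* Put $F(x)=0$ if $x$ is not typical. For typical $x$, define $F$ by downward induction on $a(x)$:
$$F(x)=f(x)-\frac1{a(x)+1}\sum_{i\le k:\;x_i\ne y_i}F(x\oplus e_i). \tag{3}$$
Here $x\oplus e_i$ is $x$ with bit $i$ flipped, so each point in the sum has $a(x)+1$ agreements. The total weight of the sum is
$$\frac{k-a(x)}{a(x)+1}\le\frac{2-\eta}{2+\eta}.$$
By induction, $\|F(x)\|\le\big(1-\frac{2-\eta}{2+\eta}\big)^{-1}=\frac{2+\eta}{2\eta}$.

Let $x^{(i)}$ be $x$ with bit $i$ replaced by $y_i$, and set
$$h_i(x;y)=F(x^{(i)})/a(x^{(i)}).$$
Property 1 and linearity are immediate. If $F(x^{(i)})\ne0$, then $a(x^{(i)})\ge(2+\eta)k/4$, which gives property 2. For typical $x$, the $a(x)$ indices with $x_i=y_i$ contribute $F(x)$ in total. The other indices contribute exactly the term subtracted in (3). This gives property 3. □

**Lemma 4.2.** *Let $w\ne-1$ be a complex number of modulus one, and let $\alpha=(1+w)/2$. There are functions $h_1,\dots,h_k$, with $h_i$ independent of $x_i$, such that for all $x$,*
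$$|h_i(x)|\le\frac2{|\alpha|k},\qquad\Big|w^{|x|}-\sum_ih_i(x)\Big|\le(1-|\alpha|^2)^{k/2}.$$

*Proof.* Let $\gamma=(1-w)/2$ and $s_i=(-1)^{x_i}$. Then $w^{x_i}=\alpha+\gamma s_i$ and $|\alpha|^2+|\gamma|^2=1$. Expanding the first $k$ factors one at a time gives
$$w^{|x|}=\sum_{i=1}^k\alpha\gamma^{i-1}s_1\cdots s_{i-1}\prod_{l>i}w^{x_l}\;+\;\gamma^ks_1\cdots s_k\prod_{l>k}w^{x_l}.$$
The $i$th summand does not involve $x_i$. The moduli of the $k$ summands add up to at most
$$\frac{|\alpha|}{1-|\gamma|}=\frac{1+|\gamma|}{|\alpha|}\le\frac2{|\alpha|}.$$
Average this identity over the $k$ cyclic shifts of the order of the first $k$ bits. Each index takes each position once, which gives the bound on $h_i$. The remainder still has modulus at most $|\gamma|^k$. □

### 4.1 The Estimation Algorithm

**Intuition.** A player who cannot see $x_i$ knows only an edge of the cube that contains $x$. Solving (1) means assigning weights to edges so that those at $x$ add up to $f(x)$. Recursion (3) starts near $y$ and pushes the discrepancy outward. The layers around $y$ grow geometrically, so the discrepancy per vertex stays of size $O(1/\eta)$. It is finally left in the atypical region, where no column is likely to be.

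---

**Algorithm 1** (Two-round protocol with $k$ active players)

1. For each $i\le k$, a fixed player other than $i$ posts row $i$, with every bit flipped independently with probability $(1-\eta)/2$. Call the resulting $k\times m$ matrix $Y$.
2. Each player $i\le k$ posts $H_i=\sum_jh_i(X^j;Y^j)$ plus independent noise.

The estimate of $\sum_jf(X^j)$ is the sum of the $k$ messages of the second round.

---

Player $i$ can compute $H_i$ because $h_i$ ignores $x_i$. By Fact 2.2, it suffices to make the second round $(\epsilon/2,\delta)$-private, or $(\epsilon/2,0)$-private, for every fixed $Y$. The bounds on $h_i$ hold for all $x$, so privacy does not depend on the columns being typical.

### 4.2 Upper Bounding the Additive Error

Let $\rho(x;y)=f(x)-\sum_ih_i(x;y)$ be the residual in Lemma 4.1. It vanishes for typical $x$ and always has norm at most $1+2/\eta\le3/\eta$. By (2),
$$\mathbb E\|\rho(X^j;Y^j)\|\le3q/\eta,\qquad\mathbb E\|\rho(X^j;Y^j)\|^2\le9q/\eta^2. \tag{4}$$
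For $k=k_0$ we have $\sqrt q\le1/(2m)$, so the triangle inequality gives
$$\Big(\mathbb E\Big\|\sum_j\rho(X^j;Y^j)\Big\|^2\Big)^{1/2}\le\frac3{2\eta}. \tag{5}$$

**Theorem 4.3.** *Let $n\ge k_0$ and $f:\{0,1\}^n\to\mathbb R^d$.*

1. *If $\|f(x)\|_2\le1$ for all $x$, a two-round $(\epsilon,\delta)$-private protocol estimates $\sum_jf(X^j)$ with error $O(\epsilon^{-2}\sqrt{\ln(2/\delta)})$.*
2. *If $\|f(x)\|_1\le1$ for all $x$, a two-round $(\epsilon,0)$-private protocol estimates it with error $O(\epsilon^{-3}\sqrt{\ln(2m)})$.*

*Proof.* Run Algorithm 1 with $k=k_0$ and the functions of Lemma 4.1. For fixed $Y$, changing one entry of $X$ changes one term of each $H_i$, by at most $4/(\eta k)$ in norm.

In the first case, $(H_1,\dots,H_k)$ has $\ell_2$-sensitivity at most $4/(\eta\sqrt k)$. Each player adds Gaussian noise of variance $16\lambda^2/(\eta^2k)$ to each component. The sum of the $k$ noises has standard deviation $4\lambda/\eta$, in which $k$ has cancelled.

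In the second case, the $\ell_1$-sensitivity is at most $4/\eta$. Each player adds Laplace noise of scale $8/(\eta\epsilon)$. The sum has standard deviation $8\sqrt{2k_0}/(\eta\epsilon)$.

Adding (5) finishes both cases. □

Taking $f(x)$ to be the basis vector indexed by $|x|$ gives estimates of $\boldsymbol\Phi$. We can gain almost a factor $1/\epsilon$ over part 1, because only the frequencies of $\boldsymbol\Phi$ close to the alternating one need Lemma 4.1.

**Theorem 4.4.** *For $n\ge k_0$, a two-round $(\epsilon,\delta)$-private protocol estimates the whole vector $\boldsymbol\Phi$ with error*
$$O\big(\epsilon^{-1}\ln(2/\epsilon)\sqrt{\ln(2/\delta)}\big).$$

*Proof.* Let $k=k_0$ and $N=n+1$, and let $w$ range over the $N$th roots of unity. Then
$$\Phi_t=\frac1N\sum_ww^{-t}\sum_jw^{|X^j|}. \tag{6}$$
Put $c_w=1/\max\{|1+w|/2,\ \eta\}$ and $C=\sum_wc_w$. Decompose the function $w^{|x|}$ by Lemma 4.1 if $|1+w|/2<\eta$, and by Lemma 4.2 otherwise. Either way, the pieces have modulus at most $2c_w/k$. Let $H_i^w$ be the resulting sums in Algorithm 1, all computed from the same $Y$.

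*Privacy.* Identify $\mathbb C$ with $\mathbb R^2$. The vector $(H_i^w/\sqrt{c_w})_{i,w}$ has squared $\ell_2$-sensitivity at most
$$k\sum_w\frac{(4c_w/k)^2}{c_w}=\frac{16C}k.$$
So it suffices to add Gaussian noise of variance $16\lambda^2Cc_w/k$ to the real and imaginary parts of each $H_i^w$.

*Noise.* Sum the messages over $i$, substitute into (6), and take the real part. The noise in each component is Gaussian with variance
$$\frac1{N^2}\sum_w16\lambda^2Cc_w=(4\lambda C/N)^2.$$
Write $w=-e^{\mathrm i\pi u}$ with $|u|\le1$. Then $|1+w|/2=|\sin(\pi u/2)|\ge|u|$, and the values of $u$ are spaced $2/N$ apart. Comparing with an integral on each side of zero gives
$$C\le\frac2\eta+N\int_0^1\frac{du}{\max\{u,\eta\}}=\frac2\eta+N\Big(1+\ln\frac1\eta\Big).$$
Since $N\ge2/\eta$, the standard deviation is at most $\sigma:=4\lambda(2+\ln(1/\eta))$.

*Residual.* For frequencies handled by Lemma 4.1, the total residual is bounded by (5). For the others it is at most $me^{-\eta^2k/2}\le1$. Formula (6) averages these residuals with coefficients of modulus one. Hence the error is at most $\sigma+3/(2\eta)$. □

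This also bounds the maximum error used in [3]. All columns are typical except with probability $mq\le1/(4m)$. By a union bound on the Gaussian tails, with probability at least $1-\beta-1/(4m)$, all $n+1$ estimates are within $1+\sigma\sqrt{2\ln(2(n+1)/\beta)}$ of the truth.

With fewer players, some columns will be atypical, and we must remove the bias they cause.

**Theorem 4.5.** *Let $n\ge2$ and $\|f(x)\|_1\le1$ for all $x$. A two-round $(\epsilon,0)$-private protocol estimates $\sum_jf(X^j)$ with error*
$$O\big(\epsilon^{-3/2}\sqrt m\,e^{-\epsilon^2n/400}+\epsilon^{-3}\sqrt{\ln(2m)}\big).$$

*Proof.* By Theorem 4.3 we may assume $n<k_0$. Take $k=n$, so that $\sqrt q\le e^{-\epsilon^2n/400}$.

Suppose first that $q\le\eta/6$. Define a linear operator by $(Bf)(x)=\mathbb E\,\rho(x;y)$, where $\rho$ is the residual of $f$ and $y$ is a flipped copy of $x$. By (4), $B$ has operator norm at most $1/2$ for the norm $\max_x\|f(x)\|_1$. So $g=(I-B)^{-1}f$ exists and has norm at most 2.

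Run Algorithm 1 on $g$ with Laplace noise of scale $16/(\eta\epsilon)$. The contribution of column $j$ has mean $(g-Bg)(X^j)=f(X^j)$. By (4), its variance is at most $36q/\eta^2$ in each component. The contributions are independent, so the error is at most
$$6\sqrt{mq}/\eta+16\sqrt{2k_0}/(\eta\epsilon).$$

Now suppose $q>\eta/6$. Only row 1 is flipped and posted. Let $b_j=(Y_{1j}-\frac{1-\eta}2)/\eta$, so that $\mathbb E\,b_j=X_{1j}$ and $|b_j|+|1-b_j|=1/\eta$. Player 1 posts
$$\sum_j\big[b_jf(1,X_{2j},\dots,X_{nj})+(1-b_j)f(0,X_{2j},\dots,X_{nj})\big]$$
with Laplace noise of scale $4/(\eta\epsilon)$. The terms are independent and unbiased, and have $\ell_1$ norm at most $1/\eta$. So the protocol is private and has error at most $\sqrt m/\eta+O(\epsilon^{-2})$. In this case $\sqrt m/\eta\le\sqrt{6mq}\,\eta^{-3/2}$. □

**Practicality of the bounds.** If $f(x)$ depends only on $|x|$, then $F(x)$ in (3) depends only on $|x|$ and on the numbers of disagreements with $y_i=0$ and with $y_i=1$. The protocols for $\boldsymbol\Phi$ therefore need polynomially many arithmetic operations. However, the constants are large and each player is trusted with $n-1$ rows. The results are mainly a statement about where the square-root barrier ends.

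**The number of players.** For protocols of our shape, order $\epsilon^{-2}\log m$ players are needed to reach error $m^{1/4}$. To see this, let $X$ be uniform, let $s_{ij}=(-1)^{X_{ij}}$, and put
$$W=\sum_j\prod_i\big(s_{ij}-\mathbb E[s_{ij}\mid Y]\big).$$
Given $Y$, the entries are independent. So $W$ is orthogonal to every second-round message of finite variance, since each one ignores a row. Also $\mathbb E[WZ]=\mathbb E[W^2]\ge m(1-\eta^2)^n$. By Cauchy–Schwarz, any sum of such messages estimates $Z$ with error at least $\sqrt m\,(1-\eta^2)^{n/2}$.

## 5 Lower Bounds

We now consider arbitrary protocols. View a protocol as a tree whose nodes are the possible contents of the board. Let $P_X(u)$ be the probability of reaching node $u$ on input $X$. For an internal node $u$, let $\psi_u(X)$ be the vector of square roots of the probabilities of the next message. It does not depend on the speaker's row. Put
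$$d_u(X,X')=\|\psi_u(X)-\psi_u(X')\|_2^2 .$$

Sums over $u$ range over internal nodes, and $u\succeq u_0$ means that $u$ is $u_0$ or a descendant of it. We write $\mathrm{TV}(X,X')$ for the statistical distance between the two transcript distributions. For continuous messages, read densities and integrals in place of probabilities and sums.

**Definition 5.1.** A node $u$ *separates* neighbors $X,X'$ if, at some node $u_0$ with $u\succeq u_0$, one of $P_X(u_0)$ and $P_{X'}(u_0)$ exceeds $e^{2\epsilon}$ times the other.

**Lemma 5.2.** *For all inputs $X,X'$ and all nodes $u_0$:*

*(a)* $\displaystyle\sum_{u\succeq u_0}\sqrt{P_X(u)P_{X'}(u)}\,d_u(X,X')\le2\sqrt{P_X(u_0)P_{X'}(u_0)}$;

*(b)* $\displaystyle\mathrm{TV}(X,X')^2\le4\sum_u\min\{P_X(u),P_{X'}(u)\}\,d_u(X,X')$.

*If the protocol is $(\epsilon,\delta)$-private, $0<\epsilon\le1$, and $X,X'$ are neighbors, then also:*

*(c)* $\displaystyle\sum_u\sqrt{P_X(u)P_{X'}(u)}\,d_u(X,X')\le\epsilon^2+4\delta$;

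*(d) on input $X$, a node separating $X,X'$ is reached with probability at most $4\delta/\epsilon$.*

The proof is in Appendix A.

**Lemma 5.3** (Enflo [10]). *If $V$ maps $\{0,1\}^r$ into a Hilbert space and $z$ is uniform, then*
$$\mathbb E\|V(z)-V(z\oplus\mathbf 1)\|^2\le\sum_{j=1}^r\mathbb E\|V(z)-V(z\oplus e_j)\|^2.$$

*Proof.* In Fourier terms, the two sides are $4\sum_{|S|\text{ odd}}\|\hat V(S)\|^2$ and $4\sum_S|S|\,\|\hat V(S)\|^2$. □

A curator can detect a change of about $1/\epsilon$ parities, because every changed bit moves $Z$ in the same direction. A player on the forehead cannot tell which direction that is. The next proof turns this into a bound of order $\epsilon\sqrt r$, in place of $\epsilon r$, on the effect of $r$ changes.

**Theorem 5.4.** *Let $n\ge2$, $0<\epsilon\le1/32$ and $0\le\delta\le\epsilon^5/n$. Put $r=\min\{m,\lfloor1/(1000\epsilon^2)\rfloor\}$. For every $(\epsilon,\delta)$-private protocol, there is an input on which its estimate differs from $Z$ by at least $r$ with probability at least $1/4$.*

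*Proof.* Let the first $r$ columns of $X$ be independent uniform vectors of even weight, and let the others be zero. Let $X'$ be $X$ with the first $r$ entries of row 1 flipped. Then $Z(X)-Z(X')=2r$. Define
$$G_u(X)=\psi_u(X)-\psi_u(X'),\qquad v_u(X)=\sqrt{\min\{P_X(u),P_{X'}(u)\}},$$
$$V_u=v_uG_u,\qquad J=\sum_u\mathbb E\|V_u(X)\|^2 .$$
Lemma 5.2(a) gives $J\le2$, and Lemma 5.2(b) gives $\mathbb E\,\mathrm{TV}(X,X')^2\le4J$. We will show that $J\le56r\epsilon^2$.

*Step 1: symmetry.* If player 1 speaks at $u$, then $G_u=0$, so we omit these nodes from now on. Suppose player $i\ne1$ speaks at $u$. For $j\le r$, let $\tau_j$ flip entry $(1,j)$, and let $\sigma_{uj}$ flip both $(1,j)$ and $(i,j)$. The maps $\sigma_{uj}$ preserve the distribution of $X$. They commute with each other and with $X\mapsto X'$.

The speaker does not see row $i$, so $\psi_u\circ\sigma_{uj}=\psi_u\circ\tau_j$. For the same reason, $X^*=\sigma_{u1}\cdots\sigma_{ur}X$ satisfies $G_u(X^*)=-G_u(X)$. Since $v_u\ge0$, it follows that
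$$\|V_u(X)-V_u(X^*)\|^2\ge\|V_u(X)\|^2+\|V_u(X^*)\|^2 .$$
Apply Lemma 5.3 on each orbit of $\sigma_{u1},\dots,\sigma_{ur}$, and sum over $u$:
$$2J\le\sum_{j=1}^r\sum_u\mathbb E\|V_u(X)-V_u(\sigma_{uj}X)\|^2. \tag{7}$$

Fix $j$. Let $Q_i(X)$ be the set of four matrices that agree with $X$ outside entries $(1,j)$ and $(i,j)$. Call a node $u$ with speaker $i$ *bad for $X$* if it separates two neighbors in $Q_i(X)$ or two neighbors in $Q_i(X')$. Otherwise call it *good*. A node $u$ is bad for $X$ exactly when it is bad for $\sigma_{uj}X$.

*Step 2: good nodes.* Write $\tilde X=\sigma_{uj}X$. Then
$$\begin{aligned}V_u(X)-V_u(\tilde X)={}&v_u(X)\big[\psi_u(X)-\psi_u(\tau_jX)\big]-v_u(X)\big[\psi_u(X')-\psi_u(\tau_jX')\big]\\&+\big[v_u(X)-v_u(\tilde X)\big]G_u(\tilde X).\end{aligned}$$
At a good node, $v_u(X)^2\le P_X(u)\le e^\epsilon\sqrt{P_X(u)P_{\tau_jX}(u)}$, and likewise with $X'$. Moreover, $v_u(X)$ and $v_u(\tilde X)$ are within a factor $e^{2\epsilon}$ of each other. Hence
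$$\begin{aligned}\|V_u(X)-V_u(\tilde X)\|^2\le{}&3e^\epsilon\sum_{A\in\{X,X'\}}\sqrt{P_A(u)P_{\tau_jA}(u)}\,d_u(A,\tau_jA)\\&+3(e^{2\epsilon}-1)^2\|V_u(\tilde X)\|^2.\end{aligned}$$
The pairs $(A,\tau_jA)$ do not depend on the speaker, so Lemma 5.2(c) bounds their sums over the whole tree. For each $u$, the matrix $\tilde X$ is distributed as $X$. Since $4\delta\le\epsilon^2$, the good nodes contribute at most
$$12e^\epsilon\epsilon^2+3(e^{2\epsilon}-1)^2J\le40\epsilon^2$$
to the $j$th term of (7).

*Step 3: bad nodes.* We use $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$ and the invariance of badness under $\sigma_{uj}$. The bad nodes then contribute at most
$$4\,\mathbb E\sum_{u\text{ bad for }X}\|V_u(X)\|^2 .$$

Fix $X$. Let $U(X)$ be the set of nodes that separate two neighbors in $Q_i(X)$ for some $i\ne1$. It is closed under taking descendants, and every bad node lies in $U(X)\cup U(X')$.

There are at most $4n$ pairs in the definition of $U(X)$, and each contains $X$ or a neighbor of $X$. By Lemma 5.2(d) and privacy, the protocol on input $X$ reaches $U(X)$ with probability at most
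$$4n\,(4e^\epsilon\delta/\epsilon+\delta)\le20n\delta/\epsilon\le20\epsilon^4 .$$
Apply Lemma 5.2(a) at the minimal nodes $u_0$ of $U(X)$, and then Cauchy–Schwarz:
$$\sum_{u\in U(X)}\|V_u(X)\|^2\le2\sum_{u_0}\sqrt{P_X(u_0)P_{X'}(u_0)}\le2\sqrt{20}\,\epsilon^2 .$$
The same bound holds for $U(X')$. So the bad nodes contribute at most $16\sqrt{20}\,\epsilon^2\le72\epsilon^2$.

*Step 4: conclusion.* By (7), $2J\le112r\epsilon^2$. Therefore $\mathbb E\,\mathrm{TV}(X,X')^2\le224r\epsilon^2<1/4$, and some $X$ has $\mathrm{TV}(X,X')<1/2$. No estimate is at distance less than $r$ from both $Z(X)$ and $Z(X')$. So the two failure probabilities add up to at least $1/2$. □

Finally, the square root does survive in the smallest non-interactive case with overlapping views.

**Theorem 5.5.** *Let $n=3$ and $t\in\{0,1,2,3\}$. Every non-interactive $(\epsilon,0)$-private protocol estimates $\Phi_t$ with error at least $\frac18\binom3te^{-\epsilon/2}\sqrt m$.*

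*Proof.* Fix the shared coins, which preserves $(\epsilon,0)$-privacy, and let $X$ be uniform. Given $X$, the messages $M=(M_1,M_2,M_3)$ are independent, with distributions $K_i(\cdot\mid X)$. Now let $\tau_j$ flip entry $(3,j)$, and put
$$R_{ij}=\frac{K_i(M_i\mid\tau_jX)}{K_i(M_i\mid X)},\qquad S_i=\sum_j(-1)^{|X^j|}R_{ij},\qquad S=\frac{S_1+S_2}2.$$
Each message is private on its own. So $R_{ij}\le e^\epsilon$ and $\mathbb E[R_{ij}\mid X]=1$. In particular, $\mathbb E[S\mid X]=Z$.

The quantity $\Pr[X,M]\,(R_{1j}+R_{2j})$ equals
$$2^{-3m}K_3(M_3\mid X)\big[K_1(M_1\mid\tau_jX)K_2(M_2\mid X)+K_1(M_1\mid X)K_2(M_2\mid\tau_jX)\big].$$
It is invariant under $X\mapsto\tau_jX$, while $(-1)^{|X^j|}$ changes sign. Hence $\mathbb E[S\mid M]=0$. For any estimate $\hat\Phi_t(M)$ of finite error,
$$\big|\mathbb E[S(\Phi_t-\hat\Phi_t)]\big|=|\mathbb E[Z\Phi_t]|=\frac m8\binom3t .$$

For $i\in\{1,2\}$, condition on the view and the message of player $i$. This fixes every $R_{ij}$ and leaves the signs $(-1)^{|X^j|}$ independent and uniform. So $\mathbb E\,S_i^2=\sum_j\mathbb E\,R_{ij}^2\le e^\epsilon m$, and hence $\mathbb E\,S^2\le e^\epsilon m$. Cauchy–Schwarz finishes the proof. □

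## 6 Conclusion

The square-root error of private incidence counting depends on the communication model. On the forehead, $O(\epsilon^{-2}\log m)$ players and one round after bit flipping give $(\epsilon,\delta)$-private estimates of $\boldsymbol\Phi$ whose error is independent of $m$ and $n$. For general bounded column statistics, with $\epsilon$ and $\delta$ small and $m\ge\epsilon^{-2}$, the optimal error with that many players is $\epsilon^{-2}$, up to a factor $O(\sqrt{\ln(2/\delta)})$.

Three questions remain. We have not shown that a constant number of interactive players needs error $\Omega(\sqrt m)$, except for protocols shaped like Algorithm 1. We do not know whether the second round is necessary when $n\ge4$. Nor do we know whether the error must grow with $m$ when $\delta=0$ and there are many players.

## References

[1] A. Ada, A. Chattopadhyay, O. Fawzi, and P. Nguyen. The NOF Multiparty Communication Complexity of Composed Functions. *Computational Complexity*, 24(3), 2015.

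[2] D. Alabi and E. T. Khabiboulline. Quantum Advantage for Two-Party Differential Privacy. arXiv:2610.02113, 2026.

[3] M. Alaggan, M. Cunche, and M. Minier. Non-interactive (t, n)-Incidence Counting from Differentially Private Indicator Vectors. 2017.

[4] L. Babai, A. Gál, P. G. Kimmel, and S. V. Lokam. Communication Complexity of Simultaneous Messages. *SIAM Journal on Computing*, 33(1), 2003.

[5] A. K. Chandra, M. L. Furst, and R. J. Lipton. Multi-Party Protocols. In *STOC*, 1983.

[6] A. Chattopadhyay and M. Saks. The Power of Super-logarithmic Number of Players. In *RANDOM*, 2014.

[7] A. De, R. O'Donnell, and R. Servedio. Sharp Bounds for Population Recovery. arXiv:1703.01474, 2017.

[8] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our Data, Ourselves: Privacy via Distributed Noise Generation. In *EUROCRYPT*, 2006.

[9] C. Dwork and A. Roth. The Algorithmic Foundations of Differential Privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4), 2014.

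[10] P. Enflo. On the Nonexistence of Uniform Homeomorphisms between $L_p$-Spaces. *Arkiv för Matematik*, 8, 1969.

[11] N. Fawaz, S. Muthukrishnan, and A. Nikolov. Nearly Optimal Private Convolution. In *ESA*, 2013.

[12] V. Grolmusz. The BNS Lower Bound for Multi-Party Protocols Is Nearly Optimal. *Information and Computation*, 112(1), 1994.

[13] I. Haitner, N. Mazor, J. Silbak, and E. Tsfadia. On the Complexity of Two-Party Differential Privacy. In *STOC*, 2022.

[14] Y. Hamoudi. Simultaneous Multiparty Communication Complexity of Composed Functions. arXiv:1710.01969, 2017.

[15] J. Imola, T. Murakami, and K. Chaudhuri. Locally Differentially Private Analysis of Graph Statistics. In *USENIX Security*, 2021.

[16] T. S. Jayram. Hellinger Strikes Back: A Note on the Multi-party Information Complexity of AND. In *RANDOM*, 2009.

[17] P. Kairouz, S. Oh, and P. Viswanath. Differentially Private Multi-party Computation: Optimality of Non-Interactive Randomized Response. arXiv:1407.1546, 2014.

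[18] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The Limits of Two-Party Differential Privacy. *ECCC*, TR11-106, 2011.

[19] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample Complexity of Population Recovery. In *COLT*, 2017.

## A Proof of Lemma 5.2

Write $P=P_X$, $P'=P_{X'}$ and $d_u=d_u(X,X')$.

**(a)** The sum of $\sqrt{PP'}$ over the children of $u$ equals $\sqrt{P(u)P'(u)}\,(1-d_u/2)$. Telescoping gives
$$\sum_{u\succeq u_0}\sqrt{P(u)P'(u)}\,d_u=2\sqrt{P(u_0)P'(u_0)}-2\sum_{\text{leaves }\ell\succeq u_0}\sqrt{P(\ell)P'(\ell)}. \tag{8}$$

**(b)** Choose $X$ or $X'$ by a fair coin. The posterior probability $\pi=P(u)/(P(u)+P'(u))$ is a martingale that starts at $1/2$. The statistical distance is the mean of $|2\pi-1|$ at the leaves. So its square is at most four times the sum of the expected squared increments of $\pi$.

Let $p,p'$ be the distributions of the next message at $u$. The conditional expected squared increment is
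$$\pi^2(1-\pi)^2\sum\frac{(p-p')^2}{\pi p+(1-\pi)p'}\le\pi(1-\pi)\sum\frac{(p-p')^2}{p+p'}\le2\pi(1-\pi)d_u .$$
Node $u$ is reached with probability $(P(u)+P'(u))/2$. The claim follows from
$$(P(u)+P'(u))\,\pi(1-\pi)\le\min\{P(u),P'(u)\}.$$

**(c)** At the root, (8) equals $\sum_\ell(\sqrt{P(\ell)}-\sqrt{P'(\ell)})^2$. For a leaf with $P\ge P'$, insert the intermediate value $\min\{P,e^\epsilon P'\}$ to get
$$(\sqrt P-\sqrt{P'})^2\le2(P-e^\epsilon P')_++2(e^{\epsilon/2}-1)^2\min\{P,P'\}.$$
The other leaves are symmetric. Privacy gives $\sum_\ell(P-e^\epsilon P')_+\le\delta$, and likewise with $P$ and $P'$ exchanged. The total is at most $4\delta+2(e^{\epsilon/2}-1)^2\le4\delta+\epsilon^2$.

**(d)** Let $E$ be the event of reaching a node at which $P>e^{2\epsilon}P'$. Summing over the first such nodes gives $P'(E)\le e^{-2\epsilon}P(E)$. Privacy then gives $P(E)\le e^{-\epsilon}P(E)+\delta$. Hence
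$$P'(E)\le P(E)\le\frac{\delta}{1-e^{-\epsilon}}\le\frac{2\delta}\epsilon .$$
The same holds with $P$ and $P'$ exchanged, and a union bound completes the proof. □
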